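# Extrapolating the Learning Curve of Least-Squares TD: Minimax Value Prediction from Independent Transitions in Finite Chains with Bounded Revisits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many transitions are needed to predict the expected return of a finite Markov chain when the transitions are drawn independently, with an unknown distribution over states. Let $N$ be the number of states, $\sigma_{\rm TD}$ the TD error variance, and $W\ge2$ a bound on the ratio of a state's expected number of visits to its sampling probability. Returns are normalized to unit size. For chains that never revisit a state, which include all finite-horizon problems, we prove that the minimax number of transitions for a small root-mean-square error $\epsilon$ is of order

$$\frac{W\sigma_{\rm TD}}{\epsilon^2}+\frac{WN}{\epsilon\log N}.$$

The constants do not depend on the horizon. Least-Squares TD needs order $WN/\epsilon$ transitions, so it is not minimax optimal. For chains with cycles, our upper bound holds with the second term multiplied by a bound $G$ on the expected number of visits to a state starting from that state. This settles the order for every fixed discount factor below one, but leaves the best dependence on $G$ open. Our algorithm extrapolates the learning curve of Recursive Least-Squares TD beyond the available data.

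**Keywords:** Reinforcement learning, Temporal Difference Methods, Least-Squares, Off-Policy Evaluation, Minimax Rates

## 1. Introduction

Bradtke and Barto (1996) proposed Least-Squares TD (LS TD) and its recursive form (RLS TD) in order to learn as much as possible from each observed transition. They proved convergence for linearly independent features and conjectured that convergence time is linear in the TD error variance, $\sigma_{\rm TD}$. They also noted that the states selected for update need not follow a sample path. Two questions remain in that setting. What is the smallest convergence time any algorithm can have? Does least squares achieve it?

We answer both questions for prediction of the expected return from independently sampled transitions, in chains with a bounded expected number of revisits. The optimal time is linear in $\sigma_{\rm TD}$, with an intercept proportional to $N/\log N$. For LS TD the intercept is at least proportional to $N$. When the other parameters are fixed, accurate prediction is therefore possible while all but a vanishing fraction of the states have never been sampled.

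Savings of a factor $\log N$ are known for quantities that are sums of one term per symbol, such as entropy. A value is instead a sum over paths of products of transition probabilities. The usual corrections inflate the variance by a power of $N$ at each state, and these factors would multiply along a path.

We avoid this by correcting the whole prediction at once. With a suitable initial gain matrix, the expected learning curve of RLS TD on an acyclic chain extends analytically to complex sample sizes, with a bound that does not grow with path length. The curve can then be extrapolated by a factor of order $\log N$. An inequality from the theory of noise sensitivity controls the variance, also without reference to path length. We call the resulting algorithm Extrapolated Least-Squares TD (XLS TD).

Sections 2 and 3 describe the problem and the least-squares algorithms, and Section 4 reviews earlier results. Section 5 defines XLS TD and proves its error bound. Section 6 gives lower bounds, and Section 7 returns to the conjecture about $\sigma_{\rm TD}$.

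## 2. The Markov Prediction Problem

Let $X$ be a set of at most $N$ non-absorbing states, where $N\ge2$. There is also an absorbing state of value zero. A transition from $x$ produces a reward and next state $(r,y)$ with unknown law $P_x$. The discount factor $\gamma\in[0,1]$ and the start distribution $S$ on $X$ are known.

A *trial* starts at $x_0\sim S$ and follows the chain. It ends on absorption, or when an independent coin tossed after each transition fails, which happens with probability $1-\gamma$. Let $T$ be the number of transitions. We assume that from every state $x$ the expectation of $T$ is finite and

$$E_x\Big[\Big(\sum_{k<T}|r_k|\Big)^2\Big]\le1. \tag{1}$$

For example, (1) holds for horizon $h$ if $|r|\le1/h$, and for $\gamma<1$ if $|r|\le(1-\gamma)/\sqrt2$. The value function is $V(x)=E_x\sum_{k<T}r_k$, and the quantity to be predicted is

$$J=\sum_xS(x)V(x).$$

The data are $t$ independent triples $(x,r,y)$, with $x$ drawn from an unknown distribution $\mu$ and $(r,y)\sim P_x$. Off-policy evaluation has this form if states are taken to be state-action pairs and the next action is drawn from the policy being evaluated.

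*Table 1.* Notation.

| Symbol | Meaning |
|---|---|
| $\pi_x$ | expected number of transitions out of $x$ in a trial |
| $\delta$ | TD error at the true values, $r+\gamma V(y)-V(x)$ |
| $\sigma_x^2$ | variance of $\delta$ under $P_x$ |
| $\sigma_{\rm TD}$ | TD error variance, $\sum_x\pi_x\sigma_x^2$ |
| $W$ | a number with $\pi_x\le W\mu_x$ for all $x$ |
| $v$ | $\sum_x\pi_x^2\sigma_x^2/\mu_x$, over states with $\pi_x>0$ |
| $G_x$ | expected number of transitions out of $x$ in a trial started at $x$ |
| $G$ | a known upper bound on all $G_x$ |
| $\Vert Z\Vert$ | $(EZ^2)^{1/2}$ |

By (1) and Jensen's inequality, $|V(x)|\le1$ and $\sigma_x^2\le1$. Also $v\le W\sigma_{\rm TD}$ and $W\ge ET\ge1$.

A chain is *acyclic* if no state can be revisited, in which case we may take $G=1$. Finite-horizon problems are acyclic once the time step is included in the state. For any chain with $\gamma<1$ we may take $G=1/(1-\gamma)$. Throughout, $c$ and $C$ denote positive universal constants.

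## 3. The LS TD and RLS TD Algorithms

Linearly independent features identify the states, so we use indicator features. Let $n_x$ be the number of observed transitions out of $x$. With initial vector $\theta_0$ and initial gain matrix $I/\beta$, RLS TD solves

$$(n_x+\beta)\,\theta(x)=\beta\,\theta_0(x)+\sum_{(x,r,y)\text{ observed}}\big[r+\gamma\theta(y)\big]. \tag{2}$$

It predicts $\sum_xS(x)\theta(x)$. LS TD is the case $\beta=0$, with unsampled states left at their initial values. This is the certainty-equivalence estimate (Sutton, 1988).

For $\theta_0=0$, the solution of (2) is the expected return of a walk through the data. At $x$ the walk stops with probability $\beta/(n_x+\beta)$. Otherwise it follows a uniformly chosen observed transition.

## 4. Previous Results

The asymptotic variance of the LS TD prediction is $v/t$. Mannor et al. (2007) gave expansions for its bias and variance, and Grünewälder and Obermayer (2011) compared LS TD with the best unbiased estimator from complete trials.

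For off-policy evaluation, lower bounds of order $t^{-1/2}$ appear in Li et al. (2015) and Jiang and Li (2016). Yin and Wang (2020) showed that certainty equivalence attains the Cramér–Rao bound in finite-horizon problems, and Duan and Wang (2020) obtained a nearly matching leading term for linear features. These results identify the leading term for sufficiently large samples. They do not determine the minimax error when the number of states is comparable to the sample size or larger.

More is known for a single decision. Ma et al. (2022) showed that a Chebyshev polynomial estimator improves on certainty equivalence for bandits when only a lower bound on the sampling probabilities is known. For an average treatment effect with $N$ covariate values, Zeng et al. (2024) bounded the error of the standard estimators by order $t^{-1/2}+N/t$. They also proved a lower bound of order $t^{-1/2}+N/(t\log t)$.

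Our method has several sources. Extrapolation in the sample size goes back to Good and Toulmin (1956) and to the generalized jackknife (Schucany et al., 1971). Logarithmic savings for properties of one distribution were obtained by Valiant and Valiant (2011), Jiao et al. (2015), Orlitsky et al. (2016), and Wu and Yang (2019). Polyanskiy et al. (2017) used complex analysis for a related problem. Evaluation by replaying stored transitions appears in Mandel et al. (2016).

Lemma 4 below is a weighted form of the revealment inequality of Schramm and Steif (2010), proved by their argument. Theorem 2 adapts the moment-matching lower bounds just cited. Our main contribution is Theorem 1, which attains that one-step lower bound on acyclic chains of every length.

## 5. An Extrapolation Approach to TD Learning

### 5.1. Extrapolating an Analytic Learning Curve

For $K\ge1$ and $1\le k\le K$, define

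$$s_k=\frac kK,\qquad a_k=\frac{2s_k^2}{(K+1)^2}\,(-1)^{K-k}\binom Kk\binom{K+k}k. \tag{3}$$

All lemmas are proved in Appendix A.

**LEMMA 1** *The weights satisfy $\sum_ka_k=1$ and $\sum_k|a_k|/s_k\le2\cdot6^K/(K+1)^2$. If $b$ is analytic on $\operatorname{Re}s>0$ and $|b(s)|\le\eta/|s|$ there, then*

$$\Big|\sum_ka_kb(s_k)\Big|\le\frac{2\eta}{K+1}.$$

Suppose $b(s)$ is the bias obtained from a fraction $s$ of the data. Then the combination (3) has the bias bound of a sample $(K+1)/2$ times as large as the one available.

To apply the lemma we need control at complex $s$. If a state has a Poisson number $B$ of observations, with mean $u$, the walk of Section 3 with $\beta=3$ survives there with probability

$$f(u)=E\frac B{B+3}=1-3\int_0^1(1-\tau)^2e^{-u\tau}\,d\tau. \tag{4}$$

The integral defines $f$ for all complex $u$.

**LEMMA 2** *If $\operatorname{Re}u>0$, then $|f(u)|\le1$ and $|1-f(u)|\le6/|u|$. For real $u>0$, $1-f(u)\le3/u$.*

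The first bound lets us multiply arbitrarily many survival factors. It depends on the choice of $\beta$. For $\beta=0$ the factor is $1-e^{-u}$, whose modulus comes arbitrarily close to 2.

### 5.2. Algorithm XLS TD

To handle cycles, successive visits to a state use separate portions of its data. Put

$$\alpha=\sqrt{1-1/G},\qquad p_j=(1-\alpha)\alpha^{j-1}\quad(j\ge1),\qquad \tilde t=\frac t{1+t^{-1/3}}.$$

When $G=1$, this means $p_1=1$.

> **Replay($s$)**
> 1. Independently for each transition, assign label $j$ with probability $p_j$, and retain the transition with probability $s$.
> 2. Draw a start state from $S$.
> 3. On the $j$-th visit to $x$, let $B$ count the retained transitions out of $x$ with label $j$. Stop with probability $3/(B+3)$. Otherwise follow one of them, chosen uniformly, and collect its reward.
> 4. Stop on absorption, and otherwise with probability $1-\gamma$. If not stopped, repeat step 3.
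> 5. Return the total reward.
>
> **XLS TD**
> 1. Draw $\nu$ from the Poisson law with mean $\tilde t$. If $\nu>t$, return 0. Otherwise keep the first $\nu$ transitions.
> 2. Set $K=\lceil\log_{36}N\rceil$.
> 3. Let $\hat J(s)$ be the expected result of Replay($s$) given these transitions. Return $\hat J=\sum_ka_k\hat J(s_k)$.

*Figure 1.* Algorithm XLS TD. It does not use $\mu$, $W$, or $\sigma_{\rm TD}$.

For an acyclic chain with $G=1$, $\hat J(s)$ is the RLS TD prediction with $\beta=3$ and $\theta_0=0$, averaged over random subsamples.

### 5.3. Convergence of Algorithm XLS TD

**THEOREM 1 (ERROR OF XLS TD)** *For any prediction problem of Section 2, with returns satisfying (1) and $t\ge1$ independent transitions,*

$$\|\hat J-J\|\le\sqrt{\frac{(1+t^{-1/3})\,v}t}+C\,\frac{GWN}{t\log N}. \tag{5}$$

The first term has the same asymptotic constant as LS TD. For acyclic chains the horizon enters the second term only through $W$ and $N$.

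We prepare the proof by supposing that all $\nu$ transitions are available, even when $\nu>t$, and that their labels have been drawn. A *bin* $i=(x,j)$ holds the list $D_i$ of transitions out of $x$ with label $j$. The bins are independent, and the size $n_i$ of bin $i$ is Poisson with mean $\lambda_i=\tilde t\mu_xp_j$. Write $D=(D_i)$.

Let $q_i$ be the probability that a true trial leaves $x$ at least $j$ times. Bins with $q_i=0$ are never used and are discarded. With $z=1-1/G_x\le\alpha^2$, the Markov property gives $q_{(x,j)}=\pi_x(1-z)z^{j-1}$. For $G>1$ it follows that

$$\sum_j\frac{q_{(x,j)}}{\lambda_{(x,j)}}=\frac{\pi_x}{\tilde t\mu_x}\cdot\frac{1-z}{(1-\alpha)(1-z/\alpha)}\le\frac W{\tilde t}\cdot\frac{1+\alpha}{1-\alpha}\le\frac{4GW}{\tilde t}.$$

The final bound is immediate for $G=1$. Setting $w=4GW/\tilde t$, we have

$$\frac{q_i}{\lambda_i}\le w,\qquad\sum_i\frac{q_i}{\lambda_i}\le wN. \tag{6}$$

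We next couple the replay to a true trial. Let $g_s(n)=E[B/(B+3)]$ for $B$ binomial with parameters $n$ and $s$. Thus $g_s(n)\le g_1(n)=n/(n+3)$. For each bin, draw an independent uniform $U_i\in[0,1]$ and define $Y_i=(O_i,I_i)$ as follows.

- The *outcome* $O_i$ is a uniformly chosen member of $D_i$ if $U_i\le g_1(n_i)$. Otherwise it is a fresh draw from $P_x$.
- The *flag* $I_i$ is 1 if $U_i\le g_s(n_i)$, and 0 otherwise.

Fresh draws are used only in the analysis. Given $n_i$ and $U_i$, the outcome has law $P_x$. Hence $O_i$ is independent of $I_i$, and $P(I_i=1)=f(s\lambda_i)$.

Run a trial that reads $Y_{(x,j)}$ on its $j$-th visit to $x$ and follows the outcome, ignoring the flag. This is a true trial of the chain, and it reads bin $i$ with probability $q_i$. Let $R$ be its total reward. Let $Z_s$ be the reward collected from the first bin with flag 0 onward, including that bin, with $Z_s=0$ if there is none. Given $D$, the variable $R-Z_s$ has the law of the replay's result.

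Two lemmas limit how strongly such variables can depend on the data.

**LEMMA 3** *For $0<s\le1$ and every square-integrable $h$,*

$$\operatorname{Var}E[h(Y_i)\mid D_i]\le\rho_i\operatorname{Var}h(Y_i),\qquad\rho_i=\min\Big\{\frac12,\frac3{s\lambda_i}\Big\}.$$

For a square-integrable $Z$, write $E[Z\mid Y]=\sum_AZ_A$ for its Hoeffding decomposition over finite sets of bins. Here $Z_A$ depends only on $(Y_i)_{i\in A}$ and has mean zero in each of these variables. Put

$$\rho_A=\prod_{i\in A}\rho_i,\qquad\mathcal E_k(Z)=\sum_{|A|=k}\rho_A\|Z_A\|^2.$$

**LEMMA 4** *Suppose $Z$ is square-integrable and is determined by the start state, the discount coins, and the variables read by the trial. Suppose also that $\rho_iq_i\le\omega$ for all $i$. Then the variables $E[Z_A\mid D]$ are orthogonal, with squared norms at most $\rho_A\|Z_A\|^2$, and*

$$\mathcal E_k(Z)\le k2^{1-k}\omega\|Z\|^2\quad(k\ge1),\qquad\operatorname{Var}E[Z\mid D]\le4\omega\|Z\|^2.$$

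By (6), we may take $\omega=3w/s$.

**Proof of Theorem 1:** Let $Q_i$ indicate that the trial reads bin $i$. Let $\delta_i$ be the TD error of $O_i$, with variance $\sigma_i^2$, and put $M=\sum_iQ_i\delta_i$. If $\xi_k$ indicates success of the $k$-th discount coin, telescoping gives

$$R=V(x_0)+M+\sum_{k<T}(\xi_k-\gamma)V(x_{k+1}).$$

The last sum has mean zero given $D$. Since $\sum_ka_k=1$, the error $\hat J-J$ is the conditional expectation, given the unlabeled data, of

$$E[M\mid D]-\sum_ka_kE[Z_{s_k}\mid D]. \tag{7}$$

We split (7) into four parts.

*The bias.* Let $i_0,i_1,\dots$ be the bins read. They are distinct, and their flags are independent of the trial. Conditioning on the first zero flag and using the Markov property gives

$$EZ_s=E\sum_{k<T}\Big(\prod_{l<k}f(s\lambda_{i_l})\Big)\big(1-f(s\lambda_{i_k})\big)V(x_k).$$

For complex $s$ with positive real part, Lemma 2 bounds the $k$-th summand in modulus by $6/(|s|\lambda_{i_k})$. By (6) and dominated convergence, the right side is analytic in this half-plane and has modulus at most $6wN/|s|$. Lemma 1 yields

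$$\Big|\sum_ka_kEZ_{s_k}\Big|\le\frac{12wN}{K+1}. \tag{8}$$

*The fluctuation of the correction.* By (1), the Markov property, and Lemma 2,

$$\|Z_s\|^2\le\sum_iq_i\big(1-f(s\lambda_i)\big)\le\frac{3wN}s.$$

Lemma 4 therefore gives $\operatorname{Var}E[Z_s\mid D]\le36w^2N/s^2$. By the triangle inequality and Lemma 1,

$$\Big\|\sum_ka_k\big(E[Z_{s_k}\mid D]-EZ_{s_k}\big)\Big\|\le\frac{12\cdot6^Kw\sqrt N}{(K+1)^2}. \tag{9}$$

*The nonlinear part of the TD noise.* Take $s=1$. The terms $Q_i\delta_i$ are orthogonal, because the later of two TD errors has mean zero given the earlier history. Thus their sum converges in $L^2$.

The indicator $Q_i$ does not depend on $Y_i$, so

$$M_A=\sum_{i\in A}\delta_i\,(Q_i)_{A\setminus\{i\}}.$$

In particular, $M_\emptyset=0$ and $M_{\{i\}}=q_i\delta_i$. For $k\ge2$, apply Cauchy–Schwarz to this sum and then Lemma 4 to $Q_i$:

$$\mathcal E_k(M)\le k\sum_i\rho_i\sigma_i^2\,\mathcal E_{k-1}(Q_i)\le k(k-1)2^{2-k}\cdot3w\sum_i\rho_iq_i.$$

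We have $\sum_i\rho_iq_i\le3wN$ and $\sum_{k\ge2}k(k-1)2^{2-k}=16$. With $L=\sum_iq_iE[\delta_i\mid D]$, it follows that

$$\|E[M\mid D]-L\|\le12w\sqrt N. \t{} \tag{10}$$

*The linear part of the TD noise.* The variable $E[\delta_i\mid D]$ is the sum of the TD errors in bin $i$, divided by $n_i+3$. Average $L$ over the labels. By symmetry, each of the $n_x$ TD errors observed at $x$ receives the coefficient

$$\frac1{n_x}\sum_jq_{(x,j)}\,E\Big[\frac{n_{(x,j)}}{n_{(x,j)}+3}\,\Big|\,n_x\Big]\le\frac{\pi_x}{n_x+3}.$$

Given the counts, these errors are independent and centered. The averaged $L$ thus has second moment at most

$$\sum_x\pi_x^2\sigma_x^2\,E\frac{n_x}{(n_x+3)^2}\le\sum_x\frac{\pi_x^2\sigma_x^2}{\tilde t\mu_x}=\frac v{\tilde t}.$$

Averaging over labels cannot increase the norms in (9) and (10). Combining the four parts,

$$\|\hat J-J\|\le\sqrt{\frac v{\tilde t}}+12w\Big[\frac N{K+1}+\frac{6^K\sqrt N}{(K+1)^2}+\sqrt N\Big]. \tag{11}$$

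Our choice of $K$ gives $6^K\le6\sqrt N$, so the bracket is at most $CN/\log N$. Also $\tilde t\ge t/2$.

Finally, the actual algorithm returns zero when $\nu>t$. A Poisson tail bound gives $P(\nu>t)\le\exp(-t^{1/3}/8)$. Since $|J|\le1$, this adds at most $C/t$ to (11), which is absorbed in (5). ■

### 5.4. Computing the Prediction

For an acyclic chain, $\hat J(s)=\sum_xS(x)\theta_s(x)$, where $\theta_s$ is zero at unsampled and absorbing states and otherwise

$$\theta_s(x)=\frac{g_s(n_x)}{n_x}\sum_{(x,r,y)\text{ observed}}\big[r+\gamma\theta_s(y)\big].$$

One backward pass for each $s_k$ suffices. The total cost is $O((t+N)\log N)$ arithmetic operations.

With cycles, each $\hat J(s_k)$ can be replaced by the mean of $t^2$ independent replays. A replay makes at most $t$ transitions, since it uses each nonempty bin at most once. By the coupling and (1), its result has second moment at most one. The added error is at most $\sum_k|a_k|/t\le C\sqrt N/t$. Thus (5) is attained in polynomial time.

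## 6. Choosing an Algorithm

Fix $\gamma$, and let $\mathcal M(N,W,\sigma,G)$ be the class of problems in Section 2 with $\sigma_{\rm TD}\le\sigma$. In this section $N\ge2$, $W\ge2$, $0\le\sigma\le1$, $G\ge1$, and $t\ge1$. A *one-step* chain moves directly to the absorbing state.

**THEOREM 2 (LOWER BOUND FOR ALL ALGORITHMS)** *Every predictor based on $t$ independent transitions has, on some one-step problem in $\mathcal M(N,W,\sigma,G)$, root-mean-square error at least*

$$c\min\Big\{1,\ \sqrt{\frac{W\sigma}t}+\frac{WN}{t\log N}\Big\}. \tag{12}$$

The proof exploits ignorance of $\mu$. Once trials can have logarithmic length, that ignorance is no longer needed.

**THEOREM 3 (KNOWN SAMPLING DISTRIBUTION)** *Let $\gamma=1$ and $W\ge\log_2N$. Even a predictor that is given $\mu$ has error at least (12) on some acyclic problem in $\mathcal M(N,W,\sigma,G)$ whose trials have at most $\lceil\log_2N\rceil$ transitions.*

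**THEOREM 4 (LOWER BOUND FOR LEAST SQUARES)** *For any fixed $\beta\ge0$ and $\theta_0$, the prediction (2) has error at least $c\min\{1,WN/t\}$ on some one-step problem in $\mathcal M(N,W,0,1)$.*

We use the standard two-point argument. If two problems, or two mixtures of problems, have values $\pm\Delta$ and data laws within total variation $1/2$, then some problem has error at least $\Delta/2$.

Each construction includes a *spare* state. It pays zero, is followed by absorption, and receives the remaining mass of $S$ and $\mu$. Its sampling probability will be at least $1/2$, so it satisfies $\pi_x\le W\mu_x$.

**Proof of Theorem 2:** (a) Take a state with $S(x)=1$ and $\mu_x=1/W$. Its reward is $\sqrt\sigma$ with probability $(1\pm\zeta)/2$ and $-\sqrt\sigma$ otherwise, where $\zeta=\frac14\min\{1,\sqrt{W/t}\}$. The two data laws have Kullback–Leibler divergence at most $3\zeta^2t/W\le3/16$. By Pinsker's inequality, the error is at least $\zeta\sqrt\sigma/2$.

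(b) Take a state with $\mu_x=\min\{1/(2t),1/W\}$, $S(x)=W\mu_x$, and deterministic reward $\pm1$. It is sampled with probability at most $1/2$, so the error is at least $c\min\{1,W/t\}$.

Parts (a) and (b) give the first term of (12), and they give the second for bounded $N$. For large $N$ we use the following lemma.

**LEMMA 5** *There is a universal $c_0$ such that, for every $m\ge1$, some finitely supported weights $c_z$ on $[1,4m^2]$ satisfy*

$$\sum_zc_z=1,\qquad\sum_zc_zz^k=0\quad(1\le k\le m),\qquad\sum_z|c_z|z\le c_0.$$

(c) Put $m=\lceil\log_2N\rceil$, $A=\sum_z|c_z|\in[1,c_0]$, and

$$\lambda_0=\min\Big\{\frac1{100m},\frac t{c_0WN}\Big\}.$$

Each of $N-1$ states independently draws $z$ with probability $|c_z|/A$. It receives rate $\lambda_0z$, start probability $W\lambda_0/(200t)$, and deterministic reward $\pm\operatorname{sign}(c_z)$. The sign $\pm$ is common to all states and distinguishes two hypotheses. The spare state has rate $100t$. Let $\mu$ be proportional to the rates.

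By Markov's inequality, the rates sum to at most $200t$ with probability at least $0.99$. On this event the problem belongs to the class. Since $\operatorname{sign}(c_z)$ has mean $1/A$, Chebyshev's inequality shows that for large $N$, with probability at least $0.99$,

$$\pm J\ge\Delta:=\frac{W\lambda_0N}{400c_0t}\ge c\min\Big\{1,\frac{WN}{t\log N}\Big\}.$$

Now observe independent Poisson numbers of transitions at these rates. With probability at least $0.98$ there are at least $t$ in all. A random selection of $t$ of them, in random order, is then a sample of the required kind. If a predictor had error at most $\Delta/4$ throughout the class, its sign would identify each hypothesis with probability greater than $3/4$.

The hypotheses are too close for this. A state reveals only its count and, if the count is positive, its reward. The total variation between its two observation laws is

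$$\frac1A\sum_{n\ge1}\Big|\sum_zc_ze^{-\lambda_0z}\frac{(\lambda_0z)^n}{n!}\Big|\le\sum_{k>m}\frac{(8m^2\lambda_0)^k}{k!}\le\sum_{k>m}4^{-k}\le N^{-2}.$$

Here we expanded $e^{-u}u^n/n!=\sum_{k\ge n}(-1)^{k-n}\binom kn u^k/k!$, removed the terms $k\le m$ by Lemma 5, and used $k!\ge(k/e)^k$. States are independent under either hypothesis, so the full data laws are within $1/N$. This is a contradiction. ■

**Proof of Theorem 3:** In parts (a) and (b), $\mu$ is the same under both hypotheses. It remains to obtain the second term for large $N$. Put $\ell=\lceil\log_2N\rceil$ and $m=\lfloor(N-1)/(2\ell)\rfloor$.

Form $m$ ladders, each with $\ell$ layers of two states. Every layer has a sign. Except in the last layer, the sign determines whether the two states move straight ahead or cross over, with zero reward. In the last layer it determines which state pays $+1$ and which pays $-1$ before absorption. The value of a ladder's first upper state is thus the product of its signs.

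Give every ladder state sampling probability

$$\mu_0=\min\Big\{\frac1{8t},\frac1{2N},\frac1{Wm}\Big\},$$

and give every first upper state start probability $W\mu_0$. These problems belong to the class and have $\sigma_{\rm TD}=0$. Under hypothesis $\pm$, choose the signs uniformly, subject to every ladder having product $\pm1$. Then $J=\pm mW\mu_0$. Because $W\ge\log_2N$, its magnitude is at least $c\min\{1,WN/(t\log N)\}$.

All layers of a given ladder are sampled with probability at most $(2t\mu_0)^\ell\le N^{-2}$. If every ladder has an unsampled layer, the observed signs are independent and uniform under both hypotheses. The data laws are therefore within $1/N$ in total variation. ■

**Proof of Theorem 4:** Give $N-1$ states sampling probability $\mu_0=\min\{1/(2t),1/(WN)\}$ and start probability $W\mu_0$. Compare the problem in which they all pay $+1$ with the one in which they all pay $-1$. The values differ by $2\Delta$, where $\Delta=(N-1)W\mu_0$.

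Use the same sampled states in both problems. The two solutions of (2) agree at unsampled states and differ by at most 2 at sampled ones. Each of the $N-1$ states is sampled with probability at most $1/2$, so the expected predictions differ by at most $\Delta$. One prediction therefore has bias of magnitude at least $\Delta/2$. ■

For acyclic chains, setting $K=1$ in (11) shows that RLS TD with $\beta=3$ and $\theta_0=0$, run on the Poisson sample, has error at most $\sqrt{v/\tilde t}+CWN/t$. The gain in the second term from extrapolation is thus exactly of order $\log N$. Since $K$ grows slowly and our constants are large, this comparison of rates does not establish an advantage on small problems.

## 7. The TD Error Variance

Let $t^*(\epsilon)$ be the least number of independent transitions from which some predictor has root-mean-square error at most $\epsilon$ throughout $\mathcal M(N,W,\sigma,G)$. Theorems 1 and 2, together with $v\le W\sigma$, give the following.

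**COROLLARY 1** *For $N\ge2$, $W\ge2$, $0\le\sigma\le1$, and $\epsilon$ below a universal constant,*

$$c\Big(\frac{W\sigma}{\epsilon^2}+\frac{WN}{\epsilon\log N}\Big)\le t^*(\epsilon)\le C\Big(\frac{W\sigma}{\epsilon^2}+\frac{GWN}{\epsilon\log N}\Big).$$

*The bounds agree up to universal constants for acyclic chains. For arbitrary chains with $\gamma<1$, they agree up to constants depending only on $\gamma$.*

For bounded $G$, this is a minimax form of the conjecture of Bradtke and Barto. Optimal convergence time is linear in the TD error variance, with slope of order $W/\epsilon^2$ and intercept of order $WN/(\epsilon\log N)$. The intercept is present even for deterministic chains. In terms of sample size, the term $\sqrt{W\sigma/t}$ becomes the larger of the two only when $t$ reaches order $WN^2/(\sigma\log^2N)$.

## 8. Conclusion

We determined the minimax sample complexity of value prediction from independent transitions for finite chains with normalized returns and bounded revisits. Least squares does not attain it, but an explicit combination of points on a learning curve does. For acyclic chains, at the same $N$, $W$, and $\sigma_{\rm TD}$, prediction over any number of steps is no harder in order than prediction over one.

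Our analysis has three limits. It gives no saving over order $WN/\epsilon$ once $G$ reaches order $\log N$, and we do not know whether any dependence on $G$ is necessary. It uses independence between the observed transitions, so it does not directly cover consecutive transitions from a behavior policy. Finally, it needs features that identify the states, and it leaves compact representations open.

## Appendix A. Proofs of Lemmas

**Proof of Lemma 1:** Put $\kappa=\sum_ks_k=(K+1)/2$ and

$$\mathcal B(s)=\prod_k\frac{s+s_k}{s-s_k}=1+\sum_k\frac{d_k}{s-s_k}.$$

Computing the residues gives $d_k=s_k(-1)^{K-k}\binom Kk\binom{K+k}k$, so $a_k=d_ks_k/(2\kappa^2)$.

At infinity, $\log\mathcal B(s)=2\kappa/s+O(s^{-3})$, and hence $\mathcal B(s)=1+2\kappa/s+2\kappa^2/s^2+O(s^{-3})$. Comparing coefficients gives $\sum_kd_k=2\kappa$ and $\sum_ka_k=1$. The bound on $\sum_k|a_k|/s_k$ follows from $\binom{K+k}k\le2^{K+k}$.

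Let $\Psi=2-\mathcal B-1/\mathcal B$. On the imaginary axis $|\mathcal B|=1$, so $\Psi=|1-\mathcal B|^2\ge0$ there. Also $\Psi(s)=O(|s|^{-2})$, and its poles in the right half-plane are the $s_k$, with residues $-d_k$. For $h$ bounded and analytic on the closed half-plane, the residue theorem gives

$$\sum_kd_kh(s_k)=\frac1{2\pi}\int_{-\infty}^\infty h(iy)\Psi(iy)\,dy.$$

Taking $h=1$ shows that this nonnegative kernel has mass $2\kappa$. Now take $h(s)=(s+\varepsilon)b(s+\varepsilon)$ and let $\varepsilon\downarrow0$. We obtain $|\sum_kd_ks_kb(s_k)|\le2\kappa\eta$. Dividing by $2\kappa^2$ finishes the proof. ■

**Proof of Lemma 2:** Let $p(\tau)=3(1-\tau)^2$ on $[0,1]$, and zero elsewhere. By (4), $1-f$ is the Laplace transform of $p$. Integration by parts gives $|1-f(u)|\le6/|u|$. The bound for real $u$ follows from $p\le3$.

For real $y$, expanding the square gives

$$1-|f(iy)|^2=2\int_0^1h(\tau)\cos(y\tau)\,d\tau,\qquad h(\tau)=p(\tau)-\int p(z)p(z+\tau)\,dz.$$

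Direct integration shows that

$$h(\tau)=3(1-\tau)^2-3(1-\tau)^3+\tfrac32(1-\tau)^4-\tfrac3{10}(1-\tau)^5.$$

Thus $h(1)=h'(1)=0$ and $h''(\tau)=6\tau^3$. For $y\ne0$, two integrations by parts yield

$$1-|f(iy)|^2=\frac{12}{y^2}\int_0^1\tau^3(1-\cos y\tau)\,d\tau\ge0.$$

Since $f(u)\to1$ uniformly as $|u|\to\infty$ in the half-plane, the maximum principle gives $|f|\le1$ throughout it. ■

**Proof of Lemma 3:** Drop the index $i$, and write $u=s\lambda$, $f=f(u)$, and $g=g_s(n)$. Let $h_1,h_0$ be the restrictions of $h$ to the two flag values. Let $v_1,v_0$ be their variances under $P=P_x$, and let $\Delta$ be the difference of their means. Then

$$\operatorname{Var}h(Y)=fv_1+(1-f)v_0+f(1-f)\Delta^2. \tag{13}$$

With $\hat P$ the empirical law of the bin,

$$E[h(Y)\mid D]=g\hat Ph_1+(g_1(n)-g)\hat Ph_0+(1-g_1(n))Ph_0.$$

The first two terms vanish when $n=0$. Given $n$, this expression has mean $Ph_0+g\Delta$. By Cauchy–Schwarz, its conditional variance is at most $[gv_1+(1-g)v_0]/(n+3)$. Hence

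$$\operatorname{Var}E[h(Y)\mid D]\le v_1E\frac g{n+3}+v_0E\frac{1-g}{n+3}+\Delta^2\operatorname{Var}g. \tag{14}$$

We bound the ratio of each coefficient in (14) to its counterpart in (13). Let $B\le n$ be the retained count, which is Poisson with mean $u$. We use the elementary bounds

$$E\frac1{(B+1)\cdots(B+k)}\le u^{-k},\qquad f=uE\frac1{B+4}\ge\frac u{u+4},\qquad1-f\ge\frac3{u+3}.$$

The first two ratios are at most $1/3$. Since $g$ increases with $n$, the first is also at most $E[1/(n+3)]\le1/u$. For the second,

$$E\frac{1-g}{n+3}\le E\frac3{(B+3)^2}\le\frac3{u^2},$$

so the ratio is at most $\min\{1/3,(u+3)/u^2\}\le2/u$.

For the third, use the Poisson Poincaré inequality $\operatorname{Var}F(B)\le uE[F(B+1)-F(B)]^2$. It gives

$$\operatorname{Var}g\le\operatorname{Var}\frac3{B+3}\le9u\,E\frac1{(B+3)^2(B+4)^2}.$$

The denominator is at least $144(B+1)$ and at least $(B+1)\cdots(B+4)$. The third ratio is therefore at most

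$$3(u+3)(u+4)\min\Big\{\frac1{144},\frac1{144u},\frac1{u^4}\Big\}.$$

This is at most $5/12$ for $u\le6$, and at most $7.5/u^2$ for $u\ge6$. All three ratios are thus at most $\min\{1/2,3/u\}$. ■

**Proof of Lemma 4:** The pairs $(Y_i,D_i)$ are independent, so conditional expectation given $D$ acts as a tensor product of one-bin operators. Each preserves means and, by Lemma 3, has squared norm at most $\rho_i$ on centered functions. This proves the orthogonality and the norm bounds.

Fix a finite family of sets $A$ of size $k$. Summing over this family, put

$$H=\sum_A\rho_AZ_A,\qquad e=\sum_A\rho_A\|Z_A\|^2=E[ZH].$$

Let $\mathcal F$ record the start state, the coins, and everything read by the trial. Given $\mathcal F$, the unread variables are independent with their original laws.

If no member of $A$ was read, then $Z_A$ is still centered in each of $k$ unread variables. It is conditionally orthogonal to every other term of $H$, since each such term omits at least one of these variables. Consequently

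$$\operatorname{Var}(H\mid\mathcal F)\ge\sum_{A\text{ unread}}\rho_A^2\|Z_A\|^2.$$

Take expectations, subtract from $\|H\|^2$, and apply a union bound:

$$\|E[H\mid\mathcal F]\|^2\le\sum_A\rho_A^2\|Z_A\|^2\sum_{i\in A}q_i\le k2^{1-k}\omega e.$$

The last step uses $\rho_Aq_i\le2^{1-k}\omega$ for $i\in A$. Because $Z$ is $\mathcal F$-measurable, $e\le\|Z\|\,\|E[H\mid\mathcal F]\|$. Therefore $e\le k2^{1-k}\omega\|Z\|^2$. Enlarging the family gives the bound on $\mathcal E_k(Z)$.

The start state and coins are independent of $(Y,D)$, so $E[Z\mid D]=\sum_AE[Z_A\mid D]$. The variance bound now follows from $\sum_{k\ge1}k2^{1-k}=4$. ■

**Proof of Lemma 5:** Use the points $1$, $2$, and $4j^2$ for $1\le j\le m$, and set

$$c_z=\prod_{z'\ne z}\frac{z'}{z'-z}.$$

These are the Lagrange weights for evaluating a polynomial at zero, which gives the moment identities. For $z=1,2$, their magnitudes are at most $2\prod_{j\ge1}(1-1/(2j^2))^{-1}<\infty$. For the other points,

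$$|c_{4j^2}|=\frac{2(m!)^2}{(m-j)!(m+j)!}\cdot\frac2{(4j^2-1)(4j^2-2)}\le j^{-4}.$$

Thus $\sum_z|c_z|z$ is bounded independently of $m$. ■
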